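\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\ue}{\mathbf{e}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}

\title{\textbf{Dynamic Routing for Call Centers with Transfers:\\ A Brownian Approximation with Polylogarithmic Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study value-based routing in a Markovian call center with many classes and pools, preemptive service, abandonment, transient transfers, and time-varying arrivals and staffing. We compare it with the Brownian control problem that has the same drift, constraints, and control-dependent covariance. If $n$ bounds the arrival rate and the initial population, the optimal values over a horizon $T\ge1$ differ by $O(T\log^2(nT))$. Every Brownian control can be converted, with the same accuracy, into a randomized, history-dependent routing policy. No heavy-traffic condition, tree structure, or unique nominal plan is needed. The main tool is a nonanticipating strong approximation. A Brownian motion can be generated online from a compensated Poisson process, and conversely, with mean absolute error $O(\log^2 t)$, although the mean square error of any such coupling must reach order $t^{1/3}$. Under many-server scaling, we also identify the $\sqrt n$ term of the optimal value as the value of a Brownian control problem around the optimal fluid trajectories. This establishes a corrected form of the limit that Ata and Ka\c{s}{\i}karalar derived formally.
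\end{abstract}

\section{Introduction}\label{sec:intro}

A call center manager who assigns an agent to a caller determines how fast the call is handled, how much value it creates, and whether it returns as a transfer. \citet{AKb} formulate this decision as a finite-horizon control problem with time-varying demand and staffing. They replace it by a Brownian control problem, solve that problem with neural networks, and obtain policies that beat their benchmarks. The replacement is formal, and they leave its justification open. We ask how much value is lost by solving a Brownian problem in place of the real one.

Two obstacles stand in the way. First, the usual heavy-traffic theory does not cover the model. The load may pass through several regimes during the day, the activities in use may form cycles, and the optimal fluid plan need not be unique. Second, the formal derivation rests on the strong approximation of a Poisson process by a Brownian motion. The construction of \citet{KMT} has logarithmic error, but it uses the future of one process to build the present of the other. It therefore cannot be used to pass a policy from one model to the other.

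We prove three results. The first is a bound that holds in all load regimes at once. Suppose that service is preemptive, that all service and patience times are exponential, and that callers cannot be transferred forever. Let $V$ be the optimal value of the call center. Let $\tilde V$ be the optimal value of the Brownian problem that keeps its drift, constraints, and control-dependent covariance. Theorem~\ref{thm:main} states that
\[
|V-\tilde V|\le C\,T\log^2(nT),
\]
where $T\ge1$ is the horizon and $n\ge2$ bounds the arrival rate and the initial population. The constant does not depend on the arrival and staffing profiles. The theorem also converts each policy of either model into a policy of the other with this accuracy. For comparison, asymptotic optimality in the Halfin--Whitt regime asks only for an error of $o(\sqrt n)$.

The second result removes the anticipation from the strong approximation. Theorem~\ref{thm:coupling} generates either process online from the other, with mean absolute error $O(\log^2t)$. The bound also holds at stopping times of the generated process. The construction tolerates errors with a Cauchy tail. Some such feature is necessary, since we show that every online coupling has mean square error at least of order $t^{1/3}$ somewhere in $[0,t]$.

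The third result is the many-server limit. Theorem~\ref{thm:limit} gives the expansion $V^n=n\bar V+\sqrt n\,\hat V+o(\sqrt n)$. Here $\bar V$ is the value of a dynamic fluid problem, and $\hat V$ is the value of a Brownian problem in which the manager also chooses adaptively among the optimal fluid plans. This problem reduces to that of \citet{AKb} when their nominal plan is the unique optimal fluid plan. Otherwise their centering can be off by a term of order $n$.

These results concern the Brownian approximation itself. They do not bound the error of a neural network solver, and our policy is not the rule that evaluates a gradient at the observed state. We do not treat nonpreemptive service, and we do not know whether the logarithmic factor is needed.

Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:bcp} define the two control problems and state the main theorem. Section~\ref{sec:coupling} constructs the strong approximation, and Section~\ref{sec:policy} uses it to construct the policy. Section~\ref{sec:limit} presents the many-server limit. The remaining proofs are in the appendices.

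\section{Literature Review}\label{sec:lit}

Scheduling in the regime of \citet{HW} was studied by \citet{HZ} and \citet{AMR} for a single pool. \citet{Atar} proves asymptotic optimality for tree-like systems. \citet{AMS} show that cycles lead to singular controls. These papers assume constant rates and have no transfers. The value-based nominal plan of \citet{AKb} follows \citet{Harrison}. Related computational studies include \citet{AKa} and \citet{AGHS}. \citet{CR} study asymptotically optimal control of time-varying networks. In conventional heavy traffic, \citet{ACR} show that multiple nominal plans give the manager control over the variance, a feature that reappears in Theorem~\ref{thm:limit}.

The closest antecedent of Theorem~\ref{thm:main} is \citet{AG}. For a single pool with constant rates, they obtain an optimality gap that grows logarithmically with the system size. They use Brownian problems that depend on the system size, and we take this idea from them. \citet{BGH} develop the approach for more general Markov decision processes. Both papers rely on derivative estimates for the Hamilton--Jacobi--Bellman (HJB) equation. \citet{YWY} obtain a polylogarithmic total gap for restless bandits from a Gaussian stochastic program. They assume a fixed number of discrete periods and a unique fluid solution. Our proof needs neither regularity of the value function nor uniqueness.

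For uncontrolled models, \citet{Kurtz} deduces diffusion approximations with logarithmic error from \citet{KMT}, and \citet{MMR} apply strong approximations to time-varying service networks. In control problems, a standard substitute is the Skorokhod embedding, whose error over $t$ steps is of order $t^{1/4}$ up to logarithms; see \citet{Kifer}. The couplings we call nonanticipating are the causal transport plans of \citet{Lassalle}. \citet{ABZ} use such plans to compare the values of stochastic optimization problems.

Our coupling borrows three ideas. Steering a process toward a hidden signal while preserving its law is the insider's strategy in \citet{Kyle} and \citet{BP}. Building a joint process from a consistent family of conditional laws is the intertwining construction of \citet{RP} and \citet{DF}. The correction term in our conditional laws is a Lindeberg telescoping sum. What appears to be new is that a Cauchy density of logarithmic width dominates this sum pointwise.

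\section{Model}\label{sec:model}

We use the model of \citet{AKb} with a more general routing matrix. There are $I$ classes, $K$ pools, and $J$ activities. In activity $j$, an agent of pool $s(j)$ serves a caller of class $b(j)$ at exponential rate $\mu_j>0$. The caller then joins class $l$ with probability $P_{jl}$, or leaves with probability $P_{j0}=1-\sum_{l=1}^IP_{jl}$. A waiting class $i$ caller abandons at exponential rate $\theta_i$. Service may be preempted.

\begin{assumption}[Callers eventually leave]\label{ass:open}
Every $\theta_i$ is positive, and there is $w\in(0,\infty)^I$ such that $w_{b(j)}>\sum_{l=1}^IP_{jl}w_l$ for every $j$.
\end{assumption}

This assumption is in force throughout. It holds in the two-layer network of \citet{AKb}, with $w_i=2$ for original classes and $w_i=1$ for rework classes. It also holds for any number of layers, and for arbitrary feedback when every $P_{j0}$ is positive.

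The horizon is $[0,T]$ with $T\ge1$. Class $i$ has Poisson arrivals at rate $\lambda_i(t)\ge0$, and pool $k$ has $N_k(t)\in\Z_+$ agents. These are Borel functions of time. The initial state is $X(0)\in\Z_+^I$. We write $|\cdot|$ for the $\ell^1$ norm and fix a number $n\ge2$ such that
\[
|X(0)|\le n\qquad\text{and}\qquad \sup_{t\le T}|\lambda(t)|\le n .
\]

An allocation is a vector $z=(\psi,y)\in\R_+^{J+I}$, where $\psi_j$ is the number of callers in activity $j$ and $y_i$ is the number waiting in class $i$. Each coordinate $a$ of $z$ belongs to one class, denoted $i(a)$. The class and pool totals are
\[
(Dz)_i=y_i+\sum_{j:\,b(j)=i}\psi_j,\qquad (Az)_k=\sum_{j:\,s(j)=k}\psi_j .
\]
Table~\ref{tab:events} lists the event types $e$, their rates $\rho_e(t,z)$, and their effects $\Delta_e$ on the state.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Event $e$ & $\rho_e(t,z)$ & $\Delta_e$\\
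\midrule
Arrival to class $i$ & $\lambda_i(t)$ & $\ue_i$\\
Completion of activity $j$ with destination $l\in\{0,\dots,I\}$ & $\mu_jP_{jl}\psi_j$ & $\ue_l-\ue_{b(j)}$\\
Abandonment from class $i$ & $\theta_iy_i$ & $-\ue_i$\\
\bottomrule
\end{tabular}
\caption{The event types. Here $\ue_1,\dots,\ue_I$ are the unit vectors and $\ue_0=0$.}
\label{tab:events}
\end{table}

Define the matrix $G$ by $\sum_e\rho_e(t,z)\Delta_e=\lambda(t)-Gz$. After multiplying $w$ by a constant, we have for every coordinate $a$
\begin{equation}\label{eq:G}
G_{i(a)a}>0,\qquad G_{la}\le0\ \text{ for } l\ne i(a),\qquad \sum_lw_lG_{la}\ge1 .
\end{equation}

A \emph{control} is a predictable allocation process $z$ with $\E\int_0^T|z|\,dt<\infty$. In the \emph{queueing model}, it is defined on a filtered probability space with independent unit-rate Poisson random measures $\Pi_e$, Poisson with respect to the filtration. Its noise processes and its state are
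\begin{align}
M^z_e(t)&=\Pi_e\{(s,u):s\le t,\ 0\le u<\rho_e(s,z(s))\}-\int_0^t\rho_e(s,z(s))\,ds,\label{eq:poisson}\\
X^z(t)&=X(0)+\int_0^t\big(\lambda(s)-Gz(s)\big)\,ds+\sum_e\Delta_eM^z_e(t).\label{eq:state}
\end{align}
The control is \emph{admissible} if it is integer valued and, almost surely for almost every $t$,
\begin{equation}\label{eq:adm}
Dz(t)=X^z(t)^+,\qquad Az(t)\le N(t).
\end{equation}
An admissible control never removes a caller from an empty class, so $X^z\ge0$ and the positive part has no effect in this model. The probability space is part of the choice of control. Thus admissible controls describe the randomized, history-dependent routing policies. The unused points of $\Pi_e$ amount to private randomization.

\subsection{System Manager's Objective}

Let $\bar v_j$ be the mean value of a completion of activity $j$, net of transfer penalties. Let $c_i$ be the cost rate of a waiting class $i$ caller, including expected abandonment penalties. Define $r$ by $r\cdot z=\sum_j\bar v_j\mu_j\psi_j-\sum_ic_iy_i$. The optimal expected net value is
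\begin{equation}\label{eq:value}
V=\sup_{z\text{ admissible}}\ \E\int_0^Tr\cdot z(t)\,dt .
\end{equation}
Unless we say otherwise, $C$ denotes a constant that depends only on the activities and on $\mu,\theta,P,r$. Its value may change from line to line.

\section{Approximating Brownian Control Problem}\label{sec:bcp}

In the \emph{Brownian model}, the filtered space carries a standard Brownian motion $W=(W_e)$, and \eqref{eq:poisson} is replaced by
\begin{equation}\label{eq:brownian}
M_e^z(t)=\int_0^t\sqrt{\rho_e(s,z(s))}\,dW_e(s).
\end{equation}
The state is again given by \eqref{eq:state}. A control is admissible if it satisfies \eqref{eq:adm}, with no integrality requirement. We denote the resulting optimal value \eqref{eq:value} by $\tilde V$.

\subsection{HJB Equation}

The formal HJB equation of this problem has zero terminal value and reads
\[
\partial_t\tilde V+\max_{z\ge0:\ Dz=x^+,\ Az\le N(t)}\Big\{r\cdot z+\sum_e\rho_e(t,z)\Big(\Delta_e\cdot\nabla\tilde V+\tfrac12\Delta_e^\top\nabla^2\tilde V\,\Delta_e\Big)\Big\}=0 .
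\]
The maximization is a transportation problem over the same polytope as in the policy of \citet{AKb}. The equation differs from the one they solve numerically in two ways. No centering term is dropped, and the covariance follows the allocation actually used. Our proofs do not use the equation.

\subsection{Accuracy of the Approximation}

For two processes $z$ and $z'$ with integrable paths, let $\calW(z,z')$ be the infimum of $\E\int_0^T|z-z'|\,dt$ over all couplings of their laws. This is the Wasserstein distance on $L^1[0,T]$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:open}, for every admissible control $z$ of either model there is an admissible control $z'$ of the other model such that
\[
\calW(z,z')\le C\,T\log^2(nT).
\]
Consequently,
\[
|V-\tilde V|\le C\,T\log^2(nT),
\]
and every $\varepsilon$-optimal Brownian control yields a routing policy with value at least $V-\varepsilon-C\,T\log^2(nT)$. The constant $C$ does not depend on $n$, $T$, $\lambda(\cdot)$, $N(\cdot)$, or $X(0)$.
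\end{theorem}

The first assertion matches the whole law of the allocations and queue lengths. It therefore applies to every performance measure that is Lipschitz on $L^1[0,T]$, whether or not it is linear or convex. The proof occupies the next two sections.

\section{A Nonanticipating Strong Approximation}\label{sec:coupling}

We say that a process $Y$ is \emph{generated online} from a process $S$ if there is a random element $U$, independent of $S$, such that each $Y(t)$ is a measurable function of $U$ and $(S(s))_{s\le t}$. We call $S$ the source and $Y$ the target. A stopping time of $Y$ is one for its natural filtration.

\begin{theorem}\label{thm:coupling}
Let one of $S$ and $Y$ be a compensated unit-rate Poisson process and the other a standard Brownian motion. There is an absolute constant $C$ such that the following hold in both cases.
\begin{enumerate}
\item[(i)] One can generate $Y$ online from $S$ so that, for every finite stopping time $\tau$ of $Y$,
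\[
\E|S(\tau)-Y(\tau)|\le C\,\E\log^2(3+\tau).
\]
\item[(ii)] Whenever $Y$ is generated online from $S$ and $H\ge C$,
\[
\sup_{t\le H}\E|S(t)-Y(t)|^2\ge H^{1/3}/C .
\]
\end{enumerate}
\end{theorem}

Part (ii), proved in Appendix~\ref{app:lower}, rules out an online coupling with the exponential error tails of \citet{KMT}. Part (i) follows from a statement about general random walks.

\begin{proposition}\label{prop:walk}
Let $\alpha$ and $\gamma$ be laws on $\R$ with mean zero, variance one, and moment generating functions that are finite near zero. Let $H\ge2$ be an integer. From a random walk $(S_k)_{k\le H}$ with step law $\alpha$, one can generate online a random walk $(Y_k)_{k\le H}$ with step law $\gamma$ such that
\[
\Pb(|S_\tau-Y_\tau|>x)\le\frac{C\log H}{x}\quad(x>0),\qquad \E|S_\tau-Y_\tau|\le C\log^2H
\]
for every stopping time $\tau\le H$ of $Y$. Here $C$ depends only on $\alpha$ and $\gamma$.
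\end{proposition}

The idea is to prescribe what an observer of the target believes about the source. We would like this belief to be a fixed density centered at the target's position. That is inconsistent with the dynamics, because the step laws differ, and the inconsistency accumulates as a signed correction. The part created $u$ steps ago has height of order $u^{-2}$ and width of order $\sqrt u$. Summing over $u$ gives a tail of order $x^{-2}$, up to a logarithm, which a Cauchy density can absorb. We write
\[
\kappa(x)=\frac{\sigma}{\pi(\sigma^2+x^2)}
\]
for the Cauchy density of scale $\sigma$. The estimate we need is proved in Appendix~\ref{app:fourier}.

\begin{lemma}\label{lem:fourier}
Let $\alpha$ and $\bar\gamma$ have mean zero, variance one, and fourth moments at most $m_4$. There is a constant $C$, depending only on $m_4$, such that for $H\ge2$ and $\sigma\ge C\log H$ the functions $d_u=\kappa*(\alpha-\bar\gamma)*\alpha^{*u}$ satisfy
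\[
|d_u(x)|\le\frac{C}{(\sigma^2+u+x^2)^2},\qquad x\in\R,\quad u=0,1,\dots,H .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:walk}]
\emph{Step 1: Truncation.} For a step $\xi$ with law $\gamma$, let $\bar\xi$ be $\xi\mathbf 1\{|\xi|\le C_0\log H\}$, shifted and scaled to have mean zero and variance one. Let $\bar\gamma$ be its law. For large $C_0$, the truncation has probability at most $H^{-5}$, and it changes the mean and the standard deviation by at most $H^{-5}$. In particular $|\bar\xi|\le2|\xi|+1$, so $\bar\gamma$ has an exponential moment bounded uniformly in $H$.

For any path $Y$, let $\bar Y$ be the path obtained by applying $\xi\mapsto\bar\xi$ to each step. Put $\Lambda=C_1\log H$, with $C_1$ large enough that $\Lambda\ge1$ and $|\bar\xi|\le\Lambda$. Let $k^*$ be the first $k$ such that
\[
|\bar Y_k-\bar Y_i|^2>\Lambda(k-i+\Lambda)\quad\text{for some }i<k,
\]
with $k^*=\infty$ if there is none. Suppose that $Y$ is a walk with step law $\gamma$. For large $C_1$, Bernstein's inequality and union bounds give
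\begin{equation}\label{eq:good}
\Pb(k^*\le H)\le H^{-4},\qquad \Pb\Big(\max_{k\le H}|\bar Y_k-Y_k|>C\Big)\le H^{-4}.
\end{equation}

\emph{Step 2: The conditional densities.} Take $\sigma=C_2\log H\ge\Lambda$, large enough for Lemma~\ref{lem:fourier}. As a function of the path $Y_0,\dots,Y_k$, define
\begin{equation}\label{eq:belief}
p_k(x)=\kappa(x-\bar Y_k)+\sum_{i=0}^{k-1}d_{k-1-i}(x-\bar Y_i)\qquad\text{if }k\le k^*,
\end{equation}
and $p_k=p_{k-1}*\alpha$ if $k>k^*$. Each $d_u$ integrates to zero, so $p_k$ integrates to one.

We claim that $p_k$ is positive. Fix $i<k\le k^*$, and put $u=k-1-i$ and $x'=x-\bar Y_k$. Since $k-1<k^*$ and the last step of $\bar Y$ has size at most $\Lambda$,
\[
|\bar Y_k-\bar Y_i|^2\le2\Lambda(u+\Lambda)+2\Lambda^2\le4\Lambda(\sigma^2+u).
\]
Hence $x'^2\le8\Lambda\big(\sigma^2+u+(x-\bar Y_i)^2\big)$, and so
\[
\sigma^2+u+(x-\bar Y_i)^2\ge\tfrac1{16}\big(\sigma^2+u+x'^2/\Lambda\big).
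\]
By Lemma~\ref{lem:fourier}, the sum in \eqref{eq:belief} has absolute value at most
\[
\sum_{u\ge0}\frac{C}{(\sigma^2+u+x'^2/\Lambda)^2}\le\frac{C}{\sigma^2+x'^2/\Lambda}\le\frac{C\Lambda}{\sigma}\,\kappa(x').
\]
The last constant does not depend on $C_2$. Taking $C_2$ large, we obtain
\begin{equation}\label{eq:sandwich}
\tfrac12\kappa(x-\bar Y_k)\le p_k(x)\le\tfrac32\kappa(x-\bar Y_k),\qquad k\le k^* .
\end{equation}
Convolution with $\alpha$ preserves positivity, so the claim holds for all $k$.

Given $Y_0,\dots,Y_k$, write $p^\xi_{k+1}$ for the density that results if the next step is $\xi$. Then
\begin{equation}\label{eq:consistent}
\int p_{k+1}^\xi(x)\,\gamma(d\xi)=(p_k*\alpha)(x).
\end{equation}
This holds by definition when $k\ge k^*$. When $k<k^*$, the first term of $p^\xi_{k+1}$ averages to $(\kappa*\bar\gamma)(x-\bar Y_k)$. Adding the new summand $d_0(x-\bar Y_k)$ gives $(\kappa*\alpha)(x-\bar Y_k)$. The other summands agree with those of $p_k*\alpha$ because $d_{u+1}=d_u*\alpha$.

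\emph{Step 3: The sampling rule.} Draw $\chi$ with density $\kappa$, independently of $S$, and put $S'_k=\chi+S_k$ and $Y_0=0$. After observing $S_{k+1}$, use fresh randomness to draw $Y_{k+1}-Y_k$ from the law
\begin{equation}\label{eq:sample}
\frac{p_{k+1}^\xi(S'_{k+1})}{(p_k*\alpha)(S'_{k+1})}\,\gamma(d\xi).
\end{equation}
This is a probability law by \eqref{eq:consistent}, and it generates $Y$ online.

Let $\calY_k$ be the $\sigma$-field generated by $Y_0,\dots,Y_k$. Suppose that $S'_k$ has conditional density $p_k$ given $\calY_k$, as it does for $k=0$. The next source step is independent of $S'_k$ and $\calY_k$ jointly, so $S'_{k+1}$ has conditional density $p_k*\alpha$. By \eqref{eq:sample}, the conditional law of $(S'_{k+1},Y_{k+1}-Y_k)$ given $\calY_k$ is then
\[
p_{k+1}^\xi(x)\,dx\,\gamma(d\xi).
\]
Its second marginal is $\gamma$, and $S'_{k+1}$ has conditional density $p_{k+1}$ given $\calY_{k+1}$. By induction, $Y$ is a random walk with step law $\gamma$, and $p_k$ is the conditional density of $S'_k$ for every $k$.

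\emph{Step 4: The error.} The event $\{\tau=k\le k^*\}$ lies in $\calY_k$. Summing \eqref{eq:sandwich} over these events gives
\[
\Pb(|S'_\tau-\bar Y_\tau|>x,\ \tau\le k^*)\le\frac{3\sigma}{2x}.
\]
Also $\Pb(|\chi|>x)\le\sigma/x$. Together with \eqref{eq:good}, these bounds yield
\[
\Pb(|S_\tau-Y_\tau|>x)\le\frac{C\log H}{x}+2H^{-4}.
\]
Kolmogorov's inequality, applied to each walk, bounds the same probability by $8H/x^2$. Use the first bound for $x\le H$ and the second for $x>H$. This gives the tail estimate, and integration gives the estimate of the mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}(i)]
First fix an integer $H\ge2$. Apply Proposition~\ref{prop:walk} to $S_k=S(k)$, with $\gamma$ the law of a unit increment of the target. Draw one more independent step $\xi_0$ from $\gamma$, and set $Y(0)=0$ and $Y(k+1)=\xi_0+Y_k$. Fill in each unit interval with a bridge of the target process, using independent uniform variables. Then $Y$ has the target law. Its path on $[0,k+1]$ uses the source only on $[0,k]$, so it is generated online.

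Let $\tau\le H$ be a stopping time of this process. Given $\xi_0$ and the uniform variables used for the bridges, $\lfloor\tau\rfloor$ is a stopping time of the walk $(Y_k)$. The largest oscillation of $S$ or $Y$ over the first $H+1$ unit intervals has mean $O(\log H)$. Hence $\E|S(\tau)-Y(\tau)|\le C\log^2H$.

Now let $H_{-1}=0$ and $H_j=2^{2^j}$ for $j\ge0$. Apply this construction independently to the source increments on each interval $[H_{j-1},H_j]$, and concatenate the results. Conditioning on the target's path up to $H_{j-1}$, we see that the $j$th interval contributes at most $C4^j\,\Pb(\tau>H_{j-1})$ to $\E|S(\tau)-Y(\tau)|$. The sum over $j$ is at most $C\,\E\log^2(3+\tau)$.
\end{proof}

\section{Proposed Policy for the Prelimit System}\label{sec:policy}

We convert a control in two stages. We first run it on noise generated online from the noise of the other model. We then trim its allocations so that they are feasible.

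For two controls on the same space, in either model, the martingales $M_e^z-M_e^{z'}$ are orthogonal across $e$ and satisfy
\begin{equation}\label{eq:qv}
d\langle M_e^z-M_e^{z'}\rangle_t\le|\rho_e(t,z(t))-\rho_e(t,z'(t))|\,dt\le C|z(t)-z'(t)|\,dt .
\end{equation}

\subsection{Replacing the Noise}

Call a control \emph{simple} if there is a grid $0=t_0<t_1<\dots<t_{m^*}=T$ such that $z=z_m$ on $(t_m,t_{m+1}]$, where $z_m$ is known at time $t_m$ and takes finitely many values.

\begin{lemma}\label{lem:transfer}
Let $z$ be a control of either model with $\E\int_0^T|z|\,dt\le C_0nT$. There is a simple control $z^*$ of the other model such that
\[
\calW\big((z,X^z),(z^*,X^{z^*})\big)\le C\,T\log^2(nT),
\]
where $C$ may also depend on $C_0$.
\end{lemma}

\begin{proof}
Simple controls are dense in $L^1(dt\otimes\Pb)$ among controls, and by \eqref{eq:qv} the state depends continuously on the control. We may therefore assume that $z$ is simple. Define its clocks by
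\[
\tau_{e,m}=\int_0^{t_m}\rho_e(t,z(t))\,dt .
\]
They take finitely many values. Refine the grid so that no clock advances by more than one in a step. Then, in either model,
\begin{equation}\label{eq:within}
\E|M^z_e(t)-M^z_e(t_m)|\le1,\qquad t_m\le t\le t_{m+1}.
\end{equation}

Call the sequence $z_0,M^z(t_1),z_1,M^z(t_2),\dots$ the \emph{skeleton} of the control. Its law is specified by two rules. First, $z_m$ is drawn from a conditional law given the preceding terms. We represent it as a function of those terms and an independent uniform variable $U_m$. Second, given the terms through $z_m$, the next noise increments are independent across $e$. They are centered Poisson or centered normal, according to the model, with variances $\tau_{e,m+1}-\tau_{e,m}$.

Take independent pairs $(S_e,Y_e)$ from Theorem~\ref{thm:coupling}(i), independent also of $(U_m)$. Let the target $Y_e$ have the noise type of the given model. Build a sequence by using the first rule for $z_m$ and taking $Y_e(\tau_{e,m})$ as the noise at time $t_m$.

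The clocks are nondecreasing, so induction gives the following property for each deterministic vector $(s_e)$. The event $\{\tau_{e,m}=s_e\text{ for all }e\}$, and on this event the sequence through $z_m$, are determined by $U_0,\dots,U_m$ and the paths of $Y_e$ on $[0,s_e]$. This has three consequences.
\begin{enumerate}
\item[(a)] Each $Y_e$ has independent increments, so the sequence has the law of the original skeleton.
\item[(b)] The increments of $S_e$ after $s_e$ are independent of the path of $(S_e,Y_e)$ on $[0,s_e]$. Thus, if we keep the allocations and record $S_e(\tau_{e,m})$ as the noise, the sequence obeys the second rule for the other model. Using the conditional laws of its allocations as decision rules, we obtain a simple control $z^*$ of the other model whose skeleton has the law of this sequence.
\item[(c)] Given $(U_m)$ and the pairs for all other event types, $\tau_{e,m}$ is a stopping time of $Y_e$.
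\end{enumerate}
By (c), Theorem~\ref{thm:coupling}(i), and the concavity of $\log^2(3+\cdot)$,
\[
\E|S_e(\tau_{e,m})-Y_e(\tau_{e,m})|\le C\log^2(3+\E\tau_{e,m})\le C\log^2(nT).
\]
We have coupled the two skeletons with identical allocations, so the drift terms in \eqref{eq:state} agree. The last display and \eqref{eq:within} complete the proof.
\end{proof}

\subsection{Restoring Feasibility}

The control $z^*$ need not be admissible. We measure the infeasibility of a control by its \emph{defect},
\[
\delta(z)=\E\int_0^T\Big(|Dz-(X^z)^+|+|(Az-N)^+|\Big)\,dt .
\]
Given a desired allocation $z$ and a state $x$ at time $t$, we \emph{trim} $z$ as follows.
\begin{enumerate}
\item[1.] In each pool with $(Az)_k>N_k(t)$, scale the activities down to total $N_k(t)$. Move the displaced callers to their queues.
\item[2.] In each class with $x_i^+<(Dz)_i$, multiply all coordinates of the class by $x_i^+/(Dz)_i$. In every other class, add $x_i^+-(Dz)_i$ to the queue.
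\item[3.] In the queueing model, round the activity levels down and move the remainders to the queues.
\end{enumerate}

To show that these changes do not accumulate, we use a stability estimate proved in Appendix~\ref{app:stability}. Call $v\in\R^{J+I}$ \emph{aligned} if no class has both a positive and a negative coordinate in $v$.

\begin{lemma}\label{lem:stable}
Let $\eta(t)=\eta(0)+\int_0^t(f-Gv)\,ds+M(t)$. Here $\eta(0)$ is deterministic, $f$ and $v$ are progressively measurable with integrable paths, and $M$ is a locally square-integrable martingale starting at zero. Suppose that $h\ge0$ is progressively measurable and that, almost everywhere,
\begin{enumerate}
\item[(a)] $v$ is aligned and $|f|\le h$;
\item[(b)] each $(Dv)_i$ is within $h$ of the interval with endpoints $0$ and $\eta_i$;
\item[(c)] $\sum_id\langle M_i\rangle_t\le C_0(|v|+h)\,dt$.
\end{enumerate}
Then $\E\int_0^T|v|\,dt\le C\big(T+|\eta(0)|+\E\int_0^Th\,dt\big)$, where $C$ may also depend on $C_0$.
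\end{lemma}

\begin{lemma}\label{lem:trim}
For every control $z$ of either model, there is an admissible control $z'$ of that model, on an extension of the same space, such that
\[
\E\int_0^T|z'-z|\,dt\le C\big(T+\delta(z)\big).
\]
The same holds for the model with no noise and no integrality requirements.
\end{lemma}

\begin{proof}
Let $z'(t)$ be the result of trimming $z(t)$ at the state $X^{z'}(t-)$. We first check that this closed-loop system has a solution. In the queueing model it is constructed one jump at a time. There is no explosion, since the population is bounded by $|X(0)|$ plus the number of arrivals. Without noise, it is an ordinary differential equation with Lipschitz right side.

In the Brownian model we use the weak existence theorem of \citet{JM}. It applies to an It\^o equation whose coefficients are predictable, continuous in the state $x$, and bounded by a constant times $1+|x|$. It provides a solution on an extension of the space on which $W$ remains a Brownian motion. The hypotheses hold because Steps 1 and 2 are continuous in $x$ and produce an allocation of norm $|x^+|$.

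The control $z'$ satisfies \eqref{eq:adm} by construction. Write $z'-z=v+v'$, where $v$ is the change made in Step 2. Then $v$ is aligned, $|v'|\le2|(Az-N)^+|+2J$, and almost everywhere
\[
Dv=\big[(X^{z'})^+-(X^z)^+\big]+\big[(X^z)^+-Dz\big].
\]
Put $\eta=X^{z'}-X^z$. The $i$th coordinate of the first bracket lies between $0$ and $\eta_i$. By \eqref{eq:qv}, Lemma~\ref{lem:stable} applies with $f=-Gv'$ and
\[
h=C\big(1+|Dz-(X^z)^+|+|(Az-N)^+|\big).
\]
It gives the stated bound, and with it the integrability of $z'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z$ be admissible in either model. Lemma~\ref{lem:stable}, applied with $\eta=X^z$, $v=z$, $f=\lambda$, and $h=n$, gives $\E\int_0^T|z|\,dt\le CnT$. Take $z^*$ from Lemma~\ref{lem:transfer}. The defect is the expectation of a Lipschitz functional of the control and its state, and $\delta(z)=0$. Therefore $\delta(z^*)\le C\,T\log^2(nT)$.

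Lemma~\ref{lem:trim} turns $z^*$ into an admissible control $z'$, and the triangle inequality bounds $\calW(z,z')$. The remaining assertions follow because the expected net values of $z$ and $z'$ differ by at most $|r|\,\calW(z,z')$.
\end{proof}

\begin{remark}
In operational terms, the manager runs a virtual Brownian call center beside the real one. For each event type, she thins or supplements the observed events so that they occur at the virtual rate. The rule \eqref{eq:sample} converts this stream into Gaussian increments, which drive the virtual system. She then trims the virtual allocation and applies it. Each event type is converted separately, so the conversion involves only one-dimensional densities.
\end{remark}

\section{The Many-Server Limit}\label{sec:limit}

We now fix $T$ and consider a sequence of call centers with
\[
\lambda^n=n\bar\lambda+\sqrt n\,\zeta+o(\sqrt n),\qquad N^n=n\nu+\sqrt n\,\beta+o(\sqrt n),\qquad X^n(0)=n\bar x_0+\sqrt n\,\hat x_0+o(\sqrt n).
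\]
The remainders are uniform in time, and $\bar\lambda,\nu,\zeta,\beta$ are bounded Borel functions. Let $V^n$ be the optimal value of the $n$th system.

A \emph{fluid plan} is a Borel function $\bar z\ge0$ such that, for almost every $t$,
\begin{equation}\label{eq:fluid}
D\bar z(t)=\bar x(t):=\bar x_0+\int_0^t(\bar\lambda-G\bar z)\,ds,\qquad A\bar z(t)\le\nu(t).
\end{equation}
Serving nobody gives a fluid plan. The plans are uniformly bounded and form a closed convex subset of $L^2[0,T]$. Hence $\int_0^Tr\cdot\bar z\,dt$ attains its maximum over fluid plans, which we denote by $\bar V$.

In the \emph{limiting problem}, the manager chooses a filtered space with a Brownian motion $W$ and two predictable processes $\bar z$ and $\hat z$. Almost every path of $\bar z$ must be an optimal fluid plan. The deviation $\hat z$ takes values in $\R^{J+I}$ and satisfies $\E\int_0^T|\hat z|\,dt<\infty$. Let $\bar\rho_e(t)$ be the rates of Table~\ref{tab:events} computed from $\bar\lambda(t)$ and $\bar z(t)$. The state is
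\begin{equation}\label{eq:limitstate}
\hat X(t)=\hat x_0+\int_0^t(\zeta-G\hat z)\,ds+\sum_e\Delta_e\int_0^t\sqrt{\bar\rho_e}\,dW_e .
\end{equation}
The pair $(\bar z,\hat z)$ is admissible if, almost everywhere,
\begin{equation}\label{eq:cone}
D\hat z=\hat X,\qquad \hat z_a\ge0\ \text{ when }\bar z_a=0,\qquad (A\hat z)_k\le\beta_k\ \text{ when }(A\bar z)_k=\nu_k .
\end{equation}
Let $\hat V$ be the supremum of $\E\int_0^Tr\cdot\hat z\,dt$ over admissible pairs.

\begin{theorem}\label{thm:limit}
Under Assumption~\ref{ass:open} and the scaling above, $\hat V$ is finite and
\[
V^n=n\bar V+\sqrt n\,\hat V+o(\sqrt n).
\]
Every admissible pair yields routing policies with values $n\bar V+\sqrt n\,\E\int_0^Tr\cdot\hat z\,dt+o(\sqrt n)$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. When the optimal fluid plan is unique, the covariance in \eqref{eq:limitstate} is deterministic and only the drift is controlled. Suppose further that this plan has no queues and no idleness, and that $\beta=0$. Writing $\hat z=(-\hat\psi,\hat Y)$, we then recover the state equation, constraints, and cost of the limiting problem of \citet{AKb}. The optimal fluid plan replaces their nominal plan, and predictable controls replace their Markov controls.

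Two examples show the role of the centering and of the dependence on $n$. In both there is one class, one pool, and no transfers, with $\mu=\theta=\bar v=T=1$ and $c=0$. We take $X^n(0)=n$, $\lambda^n=n\bar\lambda$, and $N^n=\lceil n\nu\rceil$. The state $X^n$ is an infinite-server queue under every policy, so $V^n=\int_0^1\E\min\{X^n,N^n\}\,dt$.

\begin{remark}[The plan must be dynamic]
The nominal plan of \citet{AKb} satisfies $G\bar z(t)=\bar\lambda(t)$ at each time. It is therefore a fluid plan only if its class totals are constant. For $\bar\lambda(t)=\nu(t)=1+t$, their heavy-traffic assumption holds and the nominal plan has value $3/2$. However, $\bar x(t)=t+\ex^{-t}$ and $\bar V=3/2-1/\ex$. Centering at the nominal plan leaves an error asymptotic to $n/\ex$.
\end{remark}

\begin{remark}[The limit can be approached slowly]
Take $\bar\lambda=1$ and $\nu(t)=1+|t-\frac12|^p$ with $p>1$. Then $\bar V=1$ and
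\[
n-V^n=\int_0^1\E(X^n-N^n)^+\,dt .
\]
This is $o(\sqrt n)$, so $\hat V=0$. By the central limit theorem, the integrand is of order $\sqrt n$ when $|t-\frac12|\le n^{-1/(2p)}$. The remainder in Theorem~\ref{thm:limit} is thus at least of order $n^{1/2-1/(2p)}$. No exponent below $1/2$ holds for all staffing profiles, whereas the Brownian problem of Section~\ref{sec:bcp} has error $O(\log^2n)$ for all of them.
\end{remark}

\begingroup\small
\setlength{\bibsep}{1pt}
\endgroup

\appendix

\section{Proof of Lemma~\ref{lem:fourier}}\label{app:fourier}

Put $L=\sigma+\sqrt u$, where we may assume $\sigma\ge1$. Let $\varphi_\alpha$ and $\varphi_{\bar\gamma}$ be the two characteristic functions. For $\omega\ge0$, define
\[
g(\omega)=\ex^{-\sigma\omega}\varphi_\alpha(\omega)^u,\qquad q(\omega)=\varphi_\alpha(\omega)-\varphi_{\bar\gamma}(\omega),\qquad f=gq .
\]
Fourier inversion gives
\begin{equation}\label{eq:inversion}
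d_u(x)=\frac1\pi\operatorname{Re}\int_0^\infty\ex^{-\im\omega x}f(\omega)\,d\omega .
\end{equation}
The first two moments agree, so $|q^{(j)}(\omega)|\le C\omega^{3-j}$ for $j\le3$. All derivatives of $q$ of orders $0$ to $4$ are also bounded by $C$. In particular, $f(0)=f'(0)=f''(0)=0$ and $|f'''(0)|\le C$.

Choose $\omega_0\in(0,1]$, depending only on $m_4$, so that on $[0,\omega_0]$ we can write $\varphi_\alpha=\ex^\ell$ with
\[
\operatorname{Re}\ell\le-\omega^2/4,\qquad|\ell'|\le C\omega,\qquad|\ell^{(j)}|\le C\quad(j=2,3,4).
\]
Since $u\omega^2/4\ge\sqrt u\,\omega-1$, we have $|g|\le\ex^{1-L\omega}$ on this interval. The exponent $-\sigma\omega+u\ell$ has first derivative bounded by $CL(1+L\omega)$, and $j$th derivative bounded by $CL^j$ for $j=2,3,4$. Hence $|g^{(j)}|\le CL^j\ex^{-L\omega/2}$ for $j\le4$. Leibniz's rule now gives
\[
\int_0^{\omega_0}|f|\,d\omega\le CL^{-4},\qquad\int_0^{\omega_0}|f^{(4)}|\,d\omega\le C .
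\]

For $\omega>\omega_0$, we bound the $j$th derivative of $\varphi_\alpha^u$ by the $j$th absolute moment of $\alpha^{*u}$, which is at most $CL^j$. Thus $f$ and its first four derivatives are bounded by $CL^4\ex^{-\sigma\omega}$. Since $L\le2\sigma\sqrt H$, their integrals over $(\omega_0,\infty)$ are at most $CL^{-4}$ whenever $\sigma\ge8\omega_0^{-1}\log H$.

It follows from \eqref{eq:inversion} that $|d_u(x)|\le CL^{-4}$. Four integrations by parts also give
\[
|d_u(x)|\le x^{-4}\Big(|f'''(0)|+\int_0^\infty|f^{(4)}|\,d\omega\Big)\le Cx^{-4}.
\]
The two bounds together prove the lemma. \qed

\section{Proof of Theorem~\ref{thm:coupling}(ii)}\label{app:lower}

Put $Q=S-Y$ and $v=\sup_{t\le H}\E Q(t)^2$, and let $(\calY_t)$ be the natural filtration of $Y$. For $s<t$, each of $\Delta S=S(t)-S(s)$ and $\Delta Y=Y(t)-Y(s)$ is independent of $\calY_s$. Hence $m(t)=\E[Q(t)\mid\calY_t]$ is a martingale with mean zero.

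Let $t=s+h\le H$ and $\omega=h^{-1/2}$. We evaluate at $\omega$ the characteristic functions of the two sides of
\[
Q(s)+\Delta S=\Delta Y+Q(t).
\]
The terms on the left are independent, and $\E Q(s)=0$. The left side therefore gives $\E\ex^{\im\omega\Delta S}$, with error at most $\omega^2v/2$. The right side gives
\[
\E\ex^{\im\omega\Delta Y}+\im\omega\,\E\big[\ex^{\im\omega\Delta Y}m(t)\big],
\]
with the same error bound. We may replace $m(t)$ by $m(t)-m(s)$ here, since $m(s)$ has mean zero and is independent of $\Delta Y$. Thus
\[
\big|\E\ex^{\im\omega\Delta S}-\E\ex^{\im\omega\Delta Y}\big|\le\omega\,\|m(t)-m(s)\|_{L^2}+\omega^2v .
\]
The left side of this inequality equals
\[
\big|\exp\{h(\ex^{\im\omega}-1-\im\omega)\}-\ex^{-1/2}\big|=\tfrac16\ex^{-1/2}\omega+O(\omega^2),
\]
which is at least $\omega/12$ when $h\ge h_0$, for an absolute constant $h_0$.

Take $h=\max\{h_0,576v^2\}$. Then every increment of $m$ over an interval of length $h$ in $[0,H]$ has $L^2$ norm at least $1/24$. Martingale increments are orthogonal and $\E m(t)^2\le v$, so $\lfloor H/h\rfloor\le576v$. Therefore $H\le h(1+576v)\le C(1+v)^3$, which proves the assertion. \qed

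\section{Proof of Lemma~\ref{lem:stable}}\label{app:stability}

For $R\ge1$, let $\phi(u)=\sqrt{R^2+u^2}$ and $\Phi(\eta)=\sum_iw_i\phi(\eta_i)$. We have
\[
|\phi'|\le1,\qquad0\le\phi''\le1/R,\qquad u\phi'(u)\ge|u|-R .
\]
The signs in \eqref{eq:G} give
\[
-\nabla\Phi(\eta)\cdot Gv\le-\sum_a|v_a|\sum_lw_lG_{la}+\sum_aw_{i(a)}G_{i(a)a}\big[|v_a|-v_a\phi'(\eta_{i(a)})\big].
\]
The first term on the right is at most $-|v|$. Each bracket is nonnegative. Since $v$ is aligned, the brackets of class $i$ add up to $|(Dv)_i|-(Dv)_i\phi'(\eta_i)$, which is at most $R+2h$ by (b). Consequently,
\[
\nabla\Phi(\eta)\cdot(f-Gv)\le-|v|+C(R+h).
\]

Now apply It\^o's formula to $\Phi(\eta(t))$. By Taylor's theorem, the continuous and jump second-order terms together have a compensator bounded by $(2R)^{-1}\max_iw_i\sum_i\langle M_i\rangle$. By (c), we can fix $R$ so that this bound grows at rate at most $(|v|+h)/2$. Stop the local martingale part along a localizing sequence, take expectations, and use $\Phi\ge0$ and monotone convergence. This gives
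\[
\frac12\,\E\int_0^T|v|\,dt\le\Phi(\eta(0))+CT+C\,\E\int_0^Th\,dt .
\]
Since $\Phi(\eta(0))\le C(1+|\eta(0)|)$ and $T\ge1$, the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

In this appendix, constants may depend on $T$ and on the sequence of systems, but not on $n$ or $\varepsilon$.

\subsection{A first-order estimate}

For an optimal fluid plan $\bar z$, the deterministic control $n\bar z$ has defect $O(\sqrt n)$ in the $n$th system. Conversely, let $z$ be an admissible control of the $n$th queueing model. Its mean $\E z$ has defect $O(\sqrt n)$ in the noiseless model with data $(n\bar\lambda,n\nu,n\bar x_0)$. Under an admissible control of that model the state stays nonnegative, so the control is $n$ times a fluid plan. Applying Lemma~\ref{lem:trim} in both directions gives
\begin{equation}\label{eq:first}
|V^n-n\bar V|\le C\sqrt n .
\end{equation}

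\subsection{The lower bound}

Let $(\bar z,\hat z)$ be admissible for the limiting problem. On the same space, use
\[
z^n=(n\bar z+\sqrt n\,\hat z)^+
\]
as a control of the $n$th Brownian model. By \eqref{eq:cone} and dominated convergence, both $(n\bar z+\sqrt n\,\hat z)^-$ and $(Az^n-N^n)^+$ are $o(\sqrt n)$ in $L^1(dt\otimes\Pb)$. The event rates under $z^n$ differ from $n\bar\rho_e$ by $O(\sqrt n)$ in this norm. Hence $M_e^{z^n}$ differs from $\sqrt n\int_0^\cdot\sqrt{\bar\rho_e}\,dW_e$ by $O(n^{1/4})$.

It follows that both $X^{z^n}$ and $Dz^n$ equal $n\bar x+\sqrt n\,\hat X+o(\sqrt n)$. Since $Dz^n\ge0$, we get $\delta(z^n)=o(\sqrt n)$. Lemma~\ref{lem:trim} and Theorem~\ref{thm:main} now provide the policies asserted in the theorem. In particular,
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\frac{V^n-n\bar V}{\sqrt n}\ge\hat V .
\end{equation}

\subsection{Selecting an optimal plan}

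For the reverse inequality, we must center a nearly optimal policy at an exactly optimal fluid plan. The next lemma chooses this plan one interval at a time.

\begin{lemma}\label{lem:select}
Let $E=E_1\times\dots\times E_m$ be a product of complete separable metric spaces, with the maximum metric. Let $\mathsf Q$ be a probability law concentrated on a Borel set $F\subset E$, and let $\varepsilon\in(0,1)$. There are a Borel map $\Gamma:E\to F$ with finite range and an open set $O$ with $\mathsf Q(O)>1-\varepsilon$ such that
\begin{enumerate}
\item[(a)] the $i$th coordinate of $\Gamma(x)$ depends only on $x_1,\dots,x_i$;
\item[(b)] $\operatorname{dist}(\Gamma(x),x)<\varepsilon$ for $x\in O$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $m$, starting from the one-point space for $m=0$. Let $\mathsf Q^1$ be the first marginal, and let $\mathsf Q_u$ be the conditional law of the other coordinates given $x_1=u$. By Lusin's theorem, there is a compact set $E'\subset E_1$ with $\mathsf Q^1(E')>1-\varepsilon/2$ on which $u\mapsto\mathsf Q_u$ is weakly continuous and $\mathsf Q_u$ is concentrated on the section $F_u$. For $u\in E'$, take $(\Gamma_u,O_u)$ from the induction hypothesis with accuracy $\varepsilon/2$.

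Since $O_u$ is open, we have $\mathsf Q_{u'}(O_u)>1-\varepsilon/2$ for all $u'\in E'$ in some open ball around $u$. Choose this ball with radius less than $\varepsilon$ and with $\mathsf Q^1$-null boundary. Finitely many such balls, with centers $u_1,\dots,u_p$, cover $E'$. Remove from each ball the closures of its predecessors. The resulting disjoint open sets $B_1,\dots,B_p$ cover $E'$ up to a null set.

Put $\Gamma(x)=(u_k,\Gamma_{u_k}(x_2,\dots,x_m))$ when $x_1\in B_k$, and use $k=1$ when $x_1$ lies in none of these sets. The open set $O=\bigcup_kB_k\times O_{u_k}$ has probability at least $(1-\varepsilon/2)^2$, and (a) and (b) hold.
\end{proof}

\subsection{The upper bound}

Pass to a subsequence along which $(V^n-n\bar V)/\sqrt n$ tends to its upper limit. Take routing policies within one of optimal, and apply Lemma~\ref{lem:transfer}. This gives simple Brownian controls $z^n$ with
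\begin{equation}\label{eq:nearopt}
\E\int_0^Tr\cdot z^n\,dt=V^n+o(\sqrt n),\qquad\E\int_0^T\Big(|Dz^n-X^{z^n}|+|(Az^n-N^n)^+|\Big)\,dt=o(\sqrt n).
\end{equation}
Let $M^n(t)$ be the noise of $z^n$ at the last grid point not later than $t$. By \eqref{eq:within}, the estimate \eqref{eq:nearopt} remains true when the state is computed from $M^n$, including after any refinement of the grid. We may therefore work with skeletons.

\paragraph{The centering.}
Put $Z^n(t)=n^{-1}\int_0^tz^n\,ds$. Under a routing policy, the norm of the allocation is at most the initial population plus the total number of arrivals. The Wasserstein bound of Lemma~\ref{lem:transfer} therefore shows that the $Z^n$ are tight and uniformly integrable in the uniform norm.

Pass to a further subsequence with limit law $\mathsf Q$. The noise is $O(\sqrt n)$, so \eqref{eq:nearopt} shows that $\mathsf Q$ is concentrated on integrals of fluid plans. By \eqref{eq:first} and \eqref{eq:nearopt}, their mean value is $\bar V$. Thus $\mathsf Q$ is concentrated on the compact set $F$ of integrals of optimal plans.

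Fix $\varepsilon\in(0,1/2)$ and a coarse grid $0=T_0<\dots<T_m=T$ of mesh at most $\varepsilon$. Add its points to the grid of $z^n$. Apply Lemma~\ref{lem:select}, identifying a path with its restrictions to the coarse intervals. Put $\bar Z=\Gamma(Z^n)$, and let $\bar z$ be its derivative. Then $\bar z$ is always an optimal fluid plan. For large $n$, the event $\{Z^n\in O\}$ has probability greater than $1-\varepsilon$.

Let $\tau_e(t)$ be the clocks of $z^n$ divided by $n$, and put $\bar\tau_e(t)=\int_0^t\bar\rho_e\,ds$. The latter have a common deterministic Lipschitz constant. Hence there is a constant $C_1$ such that, with $\ell=C_1\varepsilon$, we have on $\{Z^n\in O\}$, for large $n$,
\begin{equation}\label{eq:clocks}
\sup_t|\tau_e(t)-\bar\tau_e(t)|\le\ell,\qquad\tau_e(T_{i+1})\le\bar\tau_e(T_i)+\ell\qquad\text{for all }e,i .
\end{equation}

\paragraph{Removing the lookahead.}
The plan $\bar z$ looks ahead by one coarse interval. We correct this by giving the skeleton a head start. Take independent Brownian motions $B_e$ and $B'_e$, and independent uniform variables for the decisions.

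Generate the skeleton step by step. For a step $[s,s']\subset[T_i,T_{i+1}]$, first choose the allocation, and then test whether
\[
\tau_e(s')\le\bar\tau_e(T_i)+\ell\qquad\text{for all }e .
\]
As long as all tests have succeeded, use $\sqrt n\,[B_e(\tau_e(s'))-B_e(\tau_e(s))]$ as the noise increments. From the first failure onward, use $B'_e$ in place of $B_e$. Each test depends only on terms of the skeleton already generated, and each increment comes from an unused part of a Brownian path. As in Lemma~\ref{lem:transfer}, the skeleton retains its law.

Let $\mathcal H_t$ contain the uniform variables, all of $B'$, and the paths of $B_e$ up to $\bar\tau_e(t)+\ell$. By induction on $i$, the skeleton through $T_{i+1}$ is known in $\mathcal H_{T_i}$. So are $\bar z$ and $\bar\tau$ on $[0,T_{i+1}]$. The vector $\bar\tau(T_i)$ takes finitely many values. Conditioning on its value shows that the increments of the $B_e$ after $\bar\tau_e(T_i)+\ell$ are independent Brownian motions, independent of $\mathcal H_{T_i}$.

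It follows that $z^n$ and $\bar z$ are predictable for $(\mathcal H_t)$, and that
\[
\bar M_e(t)=B_e(\bar\tau_e(t)+\ell)-B_e(\ell)
\]
are orthogonal continuous martingales with quadratic variations $\bar\tau_e$. On an extension of the space, they can be written as $\bar M_e=\int_0^\cdot\sqrt{\bar\rho_e}\,dW_e$ for a standard Brownian motion $W$ \citep[Theorem~3.4.2]{KS}.

On $\{Z^n\in O\}$ no test fails, by \eqref{eq:clocks}. On this event, $|\bar M_e(t)-M_e^n(t)/\sqrt n|$ is at most twice the modulus of continuity of $B_e$ at scale $C\varepsilon$ on a fixed bounded interval. On the complement we use the Cauchy--Schwarz inequality, since both terms have bounded second moments. Thus, for large $n$,
\begin{equation}\label{eq:noiseclose}
\sup_{t\le T}\E\big|\bar M_e(t)-M^n_e(t)/\sqrt n\big|\le C\varepsilon^{1/3}.
\end{equation}

\paragraph{The deviation.}
Put $\hat z^0=(z^n-n\bar z)/\sqrt n$, and let $\hat X^0$ be its state \eqref{eq:limitstate}. Every realization of $\bar z$ has value exactly $\bar V$, so
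\begin{equation}\label{eq:devvalue}
\E\int_0^Tr\cdot\hat z^0\,dt=\frac{V^n-n\bar V}{\sqrt n}+o(1).
\end{equation}
The sign constraints in \eqref{eq:cone} hold because $z^n\ge0$. Let $h(t)$ be $|D\hat z^0-\hat X^0|$ plus the total violation of the pool constraints in \eqref{eq:cone}. By \eqref{eq:fluid}, \eqref{eq:nearopt}, and \eqref{eq:noiseclose},
\[
\E\int_0^Th\,dt\le C\varepsilon^{1/3}+o(1).
\]

It remains to trim $\hat z^0$ at a given state $x$. First consider a pool whose constraint is violated. If $\nu_k>0$, subtract the excess from an activity of that pool used by $\bar z$. If $\nu_k=0$, then $\beta_k\ge0$ and the pool's coordinates are nonnegative, so scale them down to total $\beta_k$. In both cases, add the amounts removed to the corresponding queues.

Next consider a class with $\bar x_i>0$. If $x_i-(D\hat z^0)_i$ is positive, add it to the queue. Otherwise add it to a coordinate $a$ of the class with $\bar z_a>0$. In a class with $\bar x_i=0$, all coordinates are nonnegative, and we apply Step 2 of Section~\ref{sec:policy} to make their total $x_i^+$.

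This map is Lipschitz in $x$ and its output satisfies the inequalities in \eqref{eq:cone}. Using it as feedback in \eqref{eq:limitstate} defines a predictable $\hat z$ and its state $\hat X$. The noise is unchanged, so
\[
|\hat z-\hat z^0|\le C\big(h+|\hat X-\hat X^0|\big),\qquad|\hat X(t)-\hat X^0(t)|\le C\int_0^t|\hat z-\hat z^0|\,ds .
\]
Gronwall's inequality gives $\E\int_0^T|\hat z-\hat z^0|\,dt\le C\varepsilon^{1/3}+o(1)$.

To conclude that $D\hat z=\hat X$, we check that $\hat X_i(t)\ge0$ whenever $\bar x_i(t)=0$. Since $\bar x_i'\ge-C\bar x_i$, the fluid class is then empty on all of $[0,t]$, and its arrivals and incoming transfers vanish almost everywhere there. Consequently $\hat x_{0,i}\ge0$, and $\hat X_i$ has no noise on $[0,t]$. Almost everywhere on this interval, $\zeta_i\ge0$ and every activity feeding class $i$ has a nonnegative deviation. When $\hat X_i<0$, the class's own coordinates are zero, so $\hat X_i'\ge0$. Hence $\hat X_i$ cannot become negative on $[0,t]$.

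The pair $(\bar z,\hat z)$ is therefore admissible, and \eqref{eq:devvalue} yields
\[
\hat V\ge\limsup_{n\to\infty}\frac{V^n-n\bar V}{\sqrt n}-C\varepsilon^{1/3}.
\]
Let $\varepsilon\to0$ and combine this with \eqref{eq:liminf}. The limit equals $\hat V$, and it is finite by \eqref{eq:first}. \qed

\end{document}
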